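# Computational Limits of Implicit Causal Representation Learning with Switchable Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit causal representation learning fits the exogenous variables first and extracts the causal structure afterwards. Bagi et al. carry this approach to soft interventions by adding a mechanism switch variable. We show that the extraction step can then be computationally intractable. We work with linear Gaussian models, linear mixing, paired samples, known targets, and an observed switch with $k$ positions per node that changes every edge in some position. All our hard instances are identifiable: every sparsest model fitting the data has the true graph and the true non-sink variables. Exhaustive search learns them from polynomially many samples.

With linearly independent mechanism changes, the graph is known to be efficiently recoverable when in-degrees are at most $k$. We prove that for every fixed $k\ge1$, in-degree $k+1$ is already intractable unless NP = RP. For $k=1$ and unrestricted in-degree, so is finding a linear encoder with mean correlation $n^{-1/9}$ with the non-sink variables of an $n$-variable model. Finally, under the learning with errors assumption, hardness persists for independent Gaussian weights on layered random graphs with whitened observations. There, every efficient learner gets $\Omega(n^2)$ edges wrong in expectation, while one more switch position permits efficient exact recovery of the graph.

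## 1 Introduction

An identifiability theorem says that the data determine a causal representation. It does not say that the representation can be found. This distinction motivates *implicit* models [2], which avoid searching over graphs. They learn the exogenous variables and how these change under intervention, and the graph is read off later. With hard interventions and linear mechanisms, this last step is a matrix inversion.

Bagi, Gharaee, Schulte and Crowley [1] extend implicit modeling to soft interventions, using a switch variable $V$ that selects the mechanism. They state an identifiability theorem for Gaussian variables and linear mixing. They also suggest that graph extraction carries over from the hard case (their Section 2.1), and that larger models call for more supervision on $V$ (their Section 5.4).

We ask how far this program can go when $V$ is fully observed. Soft interventions leave some ambiguity in general, so we restrict attention to models whose graph and non-sink variables are determined by sparsity. The implicit model is then easy to learn, and it contains the answer. We show that extracting the answer is hard, under standard complexity assumptions.

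Our contributions, all for linear Gaussian models, are the following.

- **An exact threshold (Theorem 4.1).** With $k$ linearly independent switch positions, graph recovery is polynomial-time up to in-degree $k$, as was known. It is intractable at in-degree $k+1$ unless NP = RP.
- **Hardness of approximation (Theorem 4.2).** With one soft intervention per node and unrestricted in-degree, no efficient learner can guarantee a linear encoder with mean correlation $n^{-1/9}$, unless NP = RP.
- **Hardness for random mechanisms (Theorem 4.4).** Assuming learning with errors (LWE), the gap between identification and computation persists under the weight distribution used in [1], on a layered random graph with whitened observations.

## 2 Related Work

| Work | Interventions per node | Conclusion |
|---|---|---|
| Brehmer et al. [2] | Hard, paired | Variables and graph are identifiable |
| Squires et al. [3], Zhang et al. [4], Varıcı et al. [5] | One soft | Ancestral relations are identifiable; [4, 5] obtain the graph under further assumptions |
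| Jin and Syrgkanis [6] | Soft, as many as parents | An algorithm for the graph; non-identifiable examples with fewer |
| Leyes Carreno et al. [7] | One soft, non-Gaussian noise | A description of the compatible graphs and weights |
| **This paper** | $k$ soft, paired | Identifiable models are conditionally intractable at in-degree $k+1$ |

### 2.1 Identification vs. computation

The closest works are [6] and [7]. The algorithm of [6] requires the mechanism changes at each node to span its parent space. The matching lower bound in [6] is a failure of identifiability on a particular dense graph. It leaves open whether fewer interventions suffice for efficient learning whenever they suffice for identification. We show that the requirement cannot be lowered even by one. Equation (2) below is the paired analogue of the linear system in [7].

Learning a Bayesian network over observed variables is NP-hard in the large-sample limit [8]. Our difficulty has another source: the causal order is known, and regression would solve our instances if the causal variables were observed. We know of no earlier computational lower bound for identifiable latent models under single-node soft interventions.

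### 2.2 Worst case vs. average case

Our worst-case reduction is in the spirit of maximum feasible subsystem reductions [9], and it starts from unique satisfiability [10]. The amplification in Theorem 4.2 uses the established ideas of pruning candidate lists [11] and encoding witnesses [12].

The average-case proof uses the lossy-matrix method of lattice cryptography [13, 14, 15, 16]. Lattice problems have also been reduced to Gaussian regression and perceptron problems [17, 18]. We claim no novelty for these techniques. Our contribution is to construct causal models in which independent continuous weights produce the required discrete problem.

## 3 Methodology

**Notations.** We write $\mathrm{pa}(i)$ for the parents of $i$. A *sink* is a node without children. A pair $(j,i)$ is a *cover* if $j$ is an ancestor of $i$ and no node lies strictly between them. Logarithms are natural.

### 3.1 Data Generating Process

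**Definition 3.1 (Switch model).** A *$k$-switch model* on $n$ variables consists of a DAG $G$, weights $B_{ij}\in\mathbb R$, changes $D_{ij}=(D^1_{ij},\dots,D^k_{ij})\in\mathbb R^k$, and an invertible matrix $F$. We require that $D_{ij}\ne0$ exactly when $j\to i$ is an edge, and that $B_{ij}=0$ for non-edges.

A sample $(x,\tilde x,i,v)$ is generated as follows.

1. Draw $e\sim N(0,I)$, solve $z=Bz+e$, and set $x=Fz$.
2. Independently draw a uniform target $i\in[n]$, a uniform switch position $v\in[k]$, and $\tilde e_i\sim N(0,1)$.
3. Replace equation $i$ by $\tilde z_i=\sum_j(B_{ij}+D^v_{ij})\tilde z_j+\tilde e_i$. Keep all other equations and noises, and set $\tilde x=F\tilde z$.

The model is *diverse* if, for each $i$, the vectors $D_{ij}$ with $j\in\mathrm{pa}(i)$ have rank $\min(k,|\mathrm{pa}(i)|)$.

For $k=1$, requiring every edge to change is the convention of [7].

### 3.2 What the Switch Variable Reveals

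Put $A=(I-B)^{-1}$, $H=FA$ and $C^v=D^vA$, and write $C_{ij}=(C^v_{ij})_v\in\mathbb R^k$. An intervention does not affect the parents of its target. Hence

$$x=He,\qquad \tilde x=He',\qquad e'_i=\tilde e_i+\sum_jC^v_{ij}e_j,\qquad e'_j=e_j\quad(j\ne i).\tag{1}$$

We call $(H,C)$ the *implicit model*. It specifies the exogenous encoder and the transition law in exogenous space. It is related to the causal parameters by

$$D_{ij}=C_{ij}-\sum_hC_{ih}B_{hj}.\tag{2}$$

**Lemma 3.2.**

1. Two models have the same data law if and only if $H'=HS$ and $C'^v=SC^vS$ for all $v$, for some diagonal sign matrix $S$.
2. The ancestor relation of $G$ is the transitive closure of the support of $C$.
3. With probability $1-1/n$, one can estimate $C$, up to these signs, within $\tau$ entrywise. One also recovers each $S_{jj}e_j$ up to a factor $1\pm\tau$. The numbers of samples and arithmetic operations are polynomial in $n$, $k$, $\max|C^v_{ij}|$ and $1/\tau$.

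The proof is in Appendix A1. For hard interventions $D=-B$, so $A=I-C$ and the causal variables follow at once. For soft interventions, both $B$ and $D$ in (2) are unknown.

### 3.3 Identifiability and Learners

An *explanation* of a model is any $k$-switch model with the same data law. After flipping signs of causal variables, we may assume that it has the same $(H,C)$.

If $h$ is a sink, column $h$ of $C$ vanishes, so row $h$ of $B$ does not enter (2). For example, on the graph $1\to2$, replacing $z_2$ by $z_2+z_1$ gives another explanation. This ambiguity is known [2, 6]. It contradicts Theorem 3.5 of [1] as printed, if its variability assumption is read as in its proof, namely as mutual singularity of the pair laws for different targets. We therefore exclude sinks.

**Definition 3.3 (Identifiability).** A model is *identifiable* if every explanation with the fewest edges has graph $G$ and satisfies $z'_j=\pm z_j$, as functions of $x$, for every non-sink $j$.

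Since $z=Ae$, it suffices that $G$ and the non-sink rows of $B$ are determined.

A *learner* is a randomized algorithm that outputs a graph and nonzero linear functions $\hat z_j$ of $x$. Its *MCC* is the mean of $|\mathrm{corr}(\hat z_j,z_j)|$ over the non-sinks. In the lower bounds, real inputs are rounded to polynomially many bits. Our reductions work at a higher polynomial precision, and we suppress the resulting negligible errors.

## 4 Results

### 4.1 The Number of Switch Positions

Let $\mathcal I_k$ be the class of identifiable, diverse $k$-switch models such that:

- $H=I$;
- every directed path has at most three edges;
- all entries of $B$ and $D$ are integers of absolute value at most $21$.

This class is statistically easy. The entries of $C$ are polynomially bounded integers, so rounding the estimate in Lemma 3.2 recovers them from polynomially many samples. Enumerating the bounded integer solutions of (2) then finds a sparsest explanation.

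**Theorem 4.1 (Threshold).** Fix $k\ge1$.

1. In a diverse model of in-degree at most $k$, $G$ is the unique sparsest graph and is computable from $C$ by Gaussian elimination.
2. Unless NP = RP, no polynomial-time learner recovers $G$ with probability at least $2/3$ on all models in $\mathcal I_k$ of in-degree at most $k+1$. This holds even if it is given $(H,C)$ exactly.

Part 1 is essentially due to [6], and part 2 is new. Both are proved in Appendix A2. With one soft intervention per node, two parents per node already cause hardness.

### 4.2 Approximate Disentanglement

One might hope to recover the variables approximately even when the exact graph is out of reach. In the worst case this also fails.

**Theorem 4.2 (Inapproximability).** Unless NP = RP, no polynomial-time learner has expected MCC at least $n^{-1/9}$ on all sufficiently large models in $\mathcal I_1$, even if it is given $(H,C)$ exactly. Here the in-degree is unrestricted.

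The proof is in Appendix A3.

### 4.3 Random Mechanisms

The preceding instances have designed weights, whereas identifiability theory usually assumes generic ones. We now draw all weights independently.

Fix $k\ge1$, $\mu\in\mathbb R$ and $\eta>0$. The *layered ensemble* of size $M$ has the following graph.

- There are $M$ *roots* and $M$ *groups*. Group $g$ has $k$ *hubs* $u_{g1},\dots,u_{gk}$ and two *reporters* $p_g^0,p_g^1$.
- Every root points to every hub. Every hub points to both reporters of its group.
- For each root $r$ and group $g$, draw an independent fair bit $\beta_{gr}$. Add the edge $r\to p_g^{1-\beta_{gr}}$.
- There are $m=\lceil\eta M/\log M\rceil$ *checkers* $c_t$, each with parents $u_{11},\dots,u_{M1}$.

Thus $n=(k+3)M+m$, and learners know the role of each node. Each edge independently receives a weight $B_{ij}\sim N(0,1)$ and $k$ independent post-intervention weights $B_{ij}+D^v_{ij}\sim N(\mu,1)$. The choice $k=1$, $\mu=3$ gives the weight distribution of [1, Section 4.1].

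Observations are whitened and randomly rotated: $x=Q\,\mathrm{Cov}(z)^{-1/2}z$, with $Q$ Haar orthogonal. Then $H$ is Haar orthogonal and independent of the graph and weights. Whitening removes a shortcut: if $F$ itself were orthogonal, a Cholesky factorization of $H^\top H=A^\top A$ would reveal $A$.

**Assumption 4.3 (LWE with polynomial parameters).** For every constant $c>0$ there is a polynomially bounded modulus $q=q(\lambda)$ with the following property. Let $s,a_1,\dots,a_{\lambda^2}$ be uniform in $\mathbb Z_q^\lambda$, and let $\zeta_g\sim N(0,\alpha^2)$ with $\alpha=\lambda^{-c}$, all independent. Polynomial-size circuits have negligible advantage in distinguishing the pairs

$$\big(a_g,\ \langle a_g,s\rangle/q+\zeta_g \bmod 1\big)$$

from independent uniform elements of $\mathbb Z_q^\lambda\times[0,1)$.

Regev [19] gave a quantum reduction to this problem from worst-case lattice problems with polynomial approximation factors.

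**Theorem 4.4 (Random mechanisms).** For every fixed $k\ge1$ and $\mu$, there are constants $\eta,\kappa>0$ for which the layered ensemble has the following properties.

1. It is almost surely identifiable. From polynomially many samples, an exponential-time learner recovers $G$ and attains MCC $1-o(1)$, with probability $1-o(1)$.
2. Under Assumption 4.3, consider any polynomial-time learner that is given $H$ and any polynomial number of samples. For all large $M$, its expected number of missing or spurious edges is at least $\kappa n^2$, and its expected MCC is at most $1-\kappa$.
3. If the same graphs receive $k+1$ switch positions, a polynomial-time learner achieves the guarantee in part 1.

The proof is in Appendix A4. The ensemble is fixed before the learner's running time and sample size are chosen.

## 5 Conclusion

Under standard complexity assumptions, graph extraction does not carry over efficiently from hard to soft interventions. This remains true for identifiable linear Gaussian models with a fully observed switch. In the examples of Theorems 4.1 and 4.4, one further independent mechanism per node restores efficient graph recovery.

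These results are asymptotic and do not explain the small experiments in [1]. We have not proved hardness for the Erdős–Rényi graphs used there. We have also not optimized the constants in Theorem 4.4, where $\kappa$ may be small and the sample exponent large.

# Appendix

## A1 Proof of Lemma 3.2

**Part 1.** Sufficiency follows from (1). Conversely, for target $i$, the displacement $\tilde x-x$ is almost surely a nonzero multiple of column $i$ of $H$. Equal laws therefore give $H'=HS$ with $S$ diagonal. Equal covariances give $S^2=I$. Finally, $C^v_{ij}=\mathbb E[e'_ie_j\mid i,v]$.

**Part 2.** Since $C^v=D^v(I+B+B^2+\cdots)$, a nonzero $C_{ij}$ requires a path from $j$ to $i$. Every cover $(j,i)$ is an edge, and on it $C_{ij}=D_{ij}\ne0$. Covers generate the ancestor relation.

**Part 3.** The longest displacement for each target gives $H$ up to column scaling. We thus observe $e$ and $e'$ up to coordinate scaling. Normalize each coordinate by its empirical pre-intervention root mean square. Writing $\hat{\mathbb E}$ for empirical means, the normalized cross moments are

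$$S_{ii}S_{jj}\,\frac{\hat{\mathbb E}[e'_ie_j\mid i,v]}{(\hat{\mathbb E}e_i^2\ \hat{\mathbb E}e_j^2)^{1/2}}.$$

Each pair $(i,v)$ has probability $1/(nk)$, and each averaged variable has variance $O(1+n\max|C^v_{ij}|^2)$. Chebyshev's inequality and a union bound finish the proof. When $H$ is orthogonal, as in our hard instances, the procedure is stable under rounding. ∎

By part 2, every explanation contains all covers, and its other edges join ancestors to descendants. We call these other possible edges *optional*. Below, primes denote the parameters of an explanation.

## A2 Proof of Theorem 4.1

### A2.1 In-degree at most $k$

Order the nodes compatibly with the ancestor relation, which is computable from $C$. In every explanation, $A'$ is then unit lower triangular.

Let $V_i$ be the span of the rows $C^1_{i\cdot},\dots,C^k_{i\cdot}$. Let $P_i$ be the set of positions that occur as the last nonzero coordinate of a vector in $V_i$. Gaussian elimination computes $P_i$.

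In any explanation, $V_i\subseteq\mathrm{span}\{A'_{j\cdot}:j\in\mathrm{pa}'(i)\}$, so $P_i\subseteq\mathrm{pa}'(i)$. In the true model, diversity makes the two spaces equal, so $P_i=\mathrm{pa}(i)$. Thus every explanation contains $G$. ∎

### A2.2 In-degree $k+1$

By [10], NP = RP if a randomized polynomial-time algorithm finds the solution of every uniquely satisfiable 3-CNF formula with probability at least $2/3$. Let $\varphi$ be such a formula, with tautological clauses removed. By uniqueness, every variable occurs in a clause.

Write truth values as $\pm1$. Label the satisfying assignments of each clause $a$ by distinct numbers $s\in\{3,6,\dots,21\}$. A *triple* $\theta=(a,b,s)$ consists of a clause, a variable $b$ in it, and a label of that clause. Let $t$ denote the value that $s$ assigns to $b$.

The solution of $\varphi$ gives labels $y_a^*$ and values $y_b^*$. Call $\theta$ *correct* if $s=y_a^*$. In that case $t=y_b^*$.

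**Step 1: Construction for $k=1$.** Take a root $r$ and nodes $u_a,w_b,p_\theta,o_\theta$, with these edges.

| Edge | $B$ | $D$ |
|---|---|---|
| $r\to u_a$ | $y_a^*$ | $1$ |
| $r\to w_b$ | $y_b^*$ | $1$ |
| $u_a\to p_\theta$, $\ p_\theta\to o_\theta$, $\ w_b\to o_\theta$ | $1$ | $1$ |
| $r\to p_\theta$, for incorrect $\theta$ only | $s-y_a^*+t-y_b^*$ | $s-y_a^*$ |

Set $F=I-B$. The in-degree is at most two. Diversity and the bounds on weights and path lengths hold.

The first three rows list the covers, on which $C=1$. By (2), the remaining entries on ancestor pairs are

$$C_{o_\theta u_a}=1,\qquad C_{p_\theta r}=s,\qquad C_{o_\theta r}=s+t,$$

whether or not $\theta$ is correct. Hence $C$ is computable from $\varphi$ without knowing its solution.

**Step 2: Identifiability.** In any explanation, put $y_a=B'_{u_ar}$ and $y_b=B'_{w_br}$. Each triple has three optional edges, with changes

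$$D'_{o_\theta u_a}=1-B'_{p_\theta u_a},\qquad D'_{p_\theta r}=s-y_a,\qquad D'_{o_\theta r}=s+t-y_a-y_b-B'_{p_\theta r}.\tag{3}$$

Call a triple *free* if none of these edges is present. A free triple has $B'_{p_\theta r}=0$, and therefore $(y_a,y_b)=(s,t)$. So each incidence $(a,b)$ has at most one free triple.

The true model has one free triple per incidence and one optional edge for every other triple. It is therefore sparsest, and every sparsest explanation has these same counts.

In such an explanation, each $y_a$ is a label that agrees with the values $y_b$ of all its variables. These values satisfy $\varphi$, so $y=y^*$. By (3), every incorrect triple contains the edge $r\to p_\theta$. This exhausts the edge count, so $G'=G$. The equations $D'_{o_\theta u_a}=D'_{o_\theta r}=0$ then determine row $p_\theta$ of $B'$. All non-sink rows are determined.

**Step 3: The case $k\ge2$.** Omit the nodes $o_\theta$, and replace $w_b$ by $k-1$ copies $w_{b1},\dots,w_{b,k-1}$. The edges from $r$ to $u_a$ and $w_{bh}$ have $B=y_a^*$ and $B=y_b^*$ respectively, and $D=(1,\dots,1)$.

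Give $p_\theta$ the parents $u_a,w_{b1},\dots,w_{b,k-1}$, with $B=1$ and with the standard basis of $\mathbb R^k$ as changes. For incorrect $\theta$, add $r\to p_\theta$ with

$$B_{p_\theta r}=1,\qquad D_{p_\theta r}=(s-y_a^*,\,t-y_b^*,\dots,t-y_b^*).$$

Again set $F=I-B$. The model is diverse and has in-degree at most $k+1$. For every triple $C_{p_\theta r}=(s,t,\dots,t)$, so $C$ is computable from $\varphi$.

The only optional edges are $r\to p_\theta$. Writing $y_{bh}=B'_{w_{bh}r}$, we have

$$D'_{p_\theta r}=(s-y_a,\,t-y_{b1},\dots,t-y_{b,k-1}).$$

At most one such edge per incidence is absent, and the true model attains this bound. Equality forces the copies of each variable to agree and to satisfy $\varphi$. Thus $y=y^*$ and $G'=G$.

**Step 4: Reduction.** Give the learner $(I,C)$ and any samples it requests, generated by (1). The absent edges $r\to p_\theta$ of $G$ mark the correct triples, and these reveal the solution of $\varphi$. ∎

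## A3 Proof of Theorem 4.2

Suppose such a learner exists, and let $\varphi$ be a uniquely satisfiable 3-CNF formula. Let $R$ be the least power of two exceeding both the size of $\varphi$ and a sufficiently large constant. Let $W$ be the $R\times R$ Sylvester–Hadamard matrix, with rows $W_j$.

Suppose we hold a list of at most $R$ distinct strings of equal length, and string $j^*$ is a prefix of the solution. We show how to reduce the list to at most $R/2$ strings while keeping that prefix.

**Step 1: Encoding the index.** For each $l\in[R]$, a circuit of size $O(R^2)$ outputs $W_{jl}$ on assignments that begin with string $j$. Add its gate variables and their defining clauses to $\varphi$. The resulting formula is uniquely satisfiable, and its output variable has value $W_{j^*l}$.

Take the disjoint union of the $k=1$ models of Appendix A2.2 for these $R$ formulas. Let $r_l$ be their roots and $w_l$ their output-variable nodes. Add $R^4$ pairs of nodes $(f,f')$. Each pair has these edges, for all $l$:

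- $r_l\to f$, with $B=W_{j^*l}$ and $D=1$;
- $f\to f'$, with $B=D=1$;
- $w_l\to f'$, with $B=D=-1$.

Set $F=I-B$. The new edges are covers, and $C_{f'r_l}=0$. So $C$ is computable without knowing $j^*$.

The only new optional edges are $r_l\to f'$, with $D'_{f'r_l}=B'_{w_lr_l}-B'_{fr_l}$. No new node is an ancestor of an old one, so the earlier edge count is unaffected. A sparsest explanation therefore agrees with each old component on its graph and non-sink rows, and it omits the new optional edges. This forces $B'_{fr_l}=W_{j^*l}$.

The model thus belongs to $\mathcal I_1$. It has $n=2R^4+O(R^3)$ and

$$z_f=e_f+\sum_lW_{j^*l}\,e_{r_l}.$$

**Step 2: Pruning.** Normalize the coefficient vector of $\hat z_f$ to unit length, and let $g_f\in\mathbb R^R$ be its root coordinates. Then

$$|\mathrm{corr}(\hat z_f,z_f)|\le\frac{1+|\langle g_f,W_{j^*}\rangle|}{\sqrt R}.$$

The nodes $f$ form a $1-O(1/R)$ fraction of the non-sinks, and $n^{-1/9}=\Theta(R^{-4/9})$. For large $R$, the learner's guarantee therefore implies that the expected average of $|\langle g_f,W_{j^*}\rangle|$ is at least $2$.

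Let $\sigma_j$ be the average of $\langle g_f,W_j\rangle^2$ over $f$. Jensen's inequality gives $\mathbb E\sigma_{j^*}\ge4$, while orthogonality gives $\sum_j\sigma_j\le R$.

Average the scores over $R^3$ independent runs, and keep the strings scoring at least $2$. At most $R/2$ survive. By Hoeffding's inequality, string $j^*$ survives with probability at least $1-e^{-8R}$.

**Step 3: Iteration.** Start from the empty prefix. Repeatedly extend each string by both truth values and prune. After at most $R$ rounds, the list contains the solution with probability at least $1-Re^{-8R}$. Testing its members solves $\varphi$, so NP = RP. ∎

## A4 Proof of Theorem 4.4

Implicit constants may depend on $k$ and $\mu$. The changes on distinct edges are independent, with law $\nu=N(\mu\mathbf 1,\,I+\mathbf 1\mathbf 1^\top)$.

### A4.1 The problem at one root

Let $J_g^b$ be the $k\times k$ matrix whose columns are the changes on the edges from the hubs to $p_g^b$. Let $K_{tg}=D_{c_tu_{g1}}\in\mathbb R^k$. These edges are covers, so $J$ and $K$ are parts of $C$.

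Fix a root $r$ and suppress its index. Let $y_g=(B_{u_{gh}r})_{h\le k}$, and let $\xi_g$ be the change on $r\to p_g^{1-\beta_g}$. By (2),

$$C_{p_g^br}=J_g^by_g+\mathbb 1[b\ne\beta_g]\,\xi_g,\qquad C_{c_tr}=\sum_gK_{tg}\,y_{g1}.$$

The reporters supply two candidates $y_g^b=(J_g^b)^{-1}C_{p_g^br}$, and the true value is $y_g^{\beta_g}$. Put $\delta_g=y^1_{g1}-y^0_{g1}$. The checkers supply the subset sums

$$\psi_t(\beta):=\sum_gK_{tg}\,\delta_g\beta_g=C_{c_tr}-\sum_gK_{tg}\,y^0_{g1}.\tag{4}$$

**Lemma A4.1.** With probability $1-O(1/M)$, all entries of $B$ and $D$ have absolute value at most $M$, and for all roots, groups and $b$,

$$\|(J_g^b)^{-1}\|\le M^3,\qquad M^{-3}\le|\delta_g|\le M^3.$$

*Proof.* The first claim is a Gaussian tail bound. Let $\xi$ and the columns $J_h$ of a square matrix $J$ be independent with law $\nu$. Row $h$ of $J^{-1}$ is $\omega^\top/\langle\omega,J_h\rangle$, where $\omega$ is a unit normal to the other columns.

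Given $\omega$, the variables $X=\langle\omega,J_h\rangle$ and $Y=\langle\omega,\xi\rangle$ are independent Gaussians with bounded means and variances in $[1,k+1]$. Each of the events $|X|\le\tau$, $|X|\le\tau|Y|$ and $|Y|\le\tau|X|$ therefore has probability $O(\tau)$. For $h=1$, $J=J_g^{1-\beta_g}$ and $\xi=\xi_g$, we have $|\delta_g|=|Y/X|$. Take $\tau$ of order $M^{-3}$ and a union bound over $O(M^2)$ events. ∎

### A4.2 Recovery: parts 1 and 3

**Step 1: Identifiability.** The optional edges run from roots to reporters and checkers. An explanation with hub weights $y'_g$ has $D'_{p_g^br}=J_g^b(y_g^b-y'_g)$. Almost surely $\delta_g\ne0$, so each root needs at least one reporter child per group.

The true model meets this bound and has no root-to-checker edge. Every sparsest explanation must do the same. Hence $y'_g=y_g^{\beta'_g}$ for some bits $\beta'$, and

$$0=D'_{c_tr}=\psi_t(\beta)-\psi_t(\beta').$$

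The matrix $K$ is nondegenerate Gaussian and independent of $(\delta,\beta)$. Almost surely, this equation forces $\beta'=\beta$.

**Step 2: Finite samples.** Condition on $\beta$ and on $\delta$ with all $|\delta_g|\ge M^{-3}$. For $\beta'\ne\beta$, the first coordinates of $\psi_t(\beta')-\psi_t(\beta)$, $t\le m$, are independent Gaussians with standard deviation at least $M^{-3}$. They all have absolute value at most $M^{-3-2/\eta}$ with probability at most

$$M^{-2m/\eta}\le e^{-2M}.$$

A union bound over $M$ roots and $2^M$ candidates shows that, with probability $1-o(1)$, every wrong candidate violates (4) by at least $M^{-3-2/\eta}$.

Use Lemma 3.2 to estimate $C$ within $M^{-c}$. The unknown signs merely flip causal variables, which preserves the graph and all the bounds above. On the event of Lemma A4.1, the resulting estimates of $y_g^b$ and of both sides of (4) have error $M^{O(1)-c}$, uniformly over candidates.

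For a large enough constant $c$, minimizing the largest residual in (4) over $\{0,1\}^M$ recovers $\beta$ at every root. This gives $G$, and it gives all hub weights within $M^{-2}$. The non-sinks are the roots and hubs, so the MCC is $1-o(1)$. This proves part 1 for every fixed $\eta>0$.

**Step 3: One more position.** Compute $y_g^b$ from the first $k$ positions, and evaluate the last coordinate of $C_{p_g^br}-J_g^by_g^b$, where $J_g^b$ now has $k+1$ rows.

This residual vanishes for $b=\beta_g$. Otherwise, condition on everything except the last post-intervention weight of $r\to p_g^b$. The residual is then Gaussian with variance one. With probability $1-O(1/M)$, all these nonzero residuals exceed $M^{-3}$ in absolute value.

Choosing the smaller estimated residual therefore recovers each bit separately, in polynomial time. The rest is as in Step 2. This proves part 3. ∎

### A4.3 Hardness: part 2

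For a fixed root, define the *local view* of group $g$ by

$$L_g=\big(J_g^0,\ J_g^1,\ (C_{u_{gh}r})_{h\le k},\ C_{p_g^0r},\ C_{p_g^1r}\big).$$

It determines $y_g^0$, $y_g^1$ and $\delta_g$. The pairs $(L_g,\beta_g)$ are independent over $g$, with a common law that depends only on $k$ and $\mu$.

The next lemma says that, for small $\eta$, an efficient learner gains little from anything beyond the local views.

**Lemma A4.2.** Let $\ell(\vartheta,L,b)\in[0,1]$ be an efficiently computable loss, and put

$$\ell^*=\mathbb E\inf_\vartheta\mathbb E[\ell(\vartheta,L_g,\beta_g)\mid L_g].$$

Suppose a polynomial-time algorithm receives $H$ and polynomially many samples, and outputs $\vartheta_1,\dots,\vartheta_M$. Under Assumption 4.3, uniformly over the choice of root,

$$\mathbb E\,\frac1M\sum_g\ell(\vartheta_g,L_g,\beta_g)\ \ge\ \ell^*-\sqrt{6k\eta}-o(1).$$

*Proof.* Let $N\ge M$ be a polynomial bound on the number of samples. Put $\lambda=\lceil\sqrt M\rceil$ and $\gamma=M^{-6}$. Choose LWE parameters with $\alpha\le1/N$. Index the $km$ pairs $(t,v)$ by $\rho$, so that $K$ is a $km\times M$ matrix. The assumption concerns circuits, so $M$ and the worst root may be hardwired. This gives the uniformity.

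**Step 1: A simulator.** Given $U\in[0,1)^{km\times M}$, do the following.

1. Draw $H$, all bits, and all weights except those on edges into checkers.
2. Draw an independent matrix $K^0$ with the law of $K$.
3. If some $|K^0_{\rho g}|>M$, or some $|\delta_g|\notin[M^{-3},M^3]$ at the fixed root, stop and return the score $1$. This has probability $o(1)$.
4. Otherwise set
$$K_{\rho g}=\frac{\gamma}{\delta_g}\left(\left\lfloor\frac{\delta_gK^0_{\rho g}}{\gamma}\right\rfloor+U_{\rho g}\right).$$
5. Generate samples by (1), run the algorithm, and return its average loss as the score.

Checkers are sinks, so their rows of $B$ are not needed to compute $C$.

**Step 2: Uniform input.** If $U$ is uniform, the vectors $K_{tg}$ are conditionally independent given the draws in item 1. Ignoring the stopping event for $K^0$, each has the density of $\nu$ averaged over a grid of cubes of side $h=\gamma/|\delta_g|\le M^{-3}$. The $L^1$ error of this averaging is at most

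$$h^{-k}\int_{\|w\|_\infty\le h}\|\nu(\cdot+w)-\nu\|_1\,dw=O(h).$$

Summing over the $mM$ vectors gives total variation $o(1)$. The expected score is therefore within $o(1)$ of the expected loss in the true ensemble.

**Step 3: LWE input.** Now let

$$U_{\rho g}=\langle a_g,s_\rho\rangle/q+\zeta_{\rho g}\bmod1,$$

with an independent secret $s_\rho$ for each row. Replacing one row at a time shows that this matrix is computationally indistinguishable from uniform, since the other rows can be generated from the public vectors $a_g$.

A distinguisher may run the simulator and accept with probability equal to the score. Hence the expected score changes by $o(1)$. It remains to bound it below for LWE input.

**Step 4: The checkers reveal a short message.** Let $\mathcal W$ consist of $H$, $K^0$, all $L_g$, all the variables $a,s,\zeta$, and all bits and weights on edges leaving other roots. Given $\mathcal W$, the bits $\beta_g$ are independent, with laws $P(\beta_g\mid L_g)$. Moreover, $\mathcal W$ determines the stopping event and, by (4), all of $C$ apart from the terms $\psi(\beta)$.

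By construction,

$$\psi_\rho(\beta)=\gamma\chi_\rho+\gamma\sum_g\zeta_{\rho g}\beta_g,\qquad \chi_\rho:=\sum_g\beta_g\left(\left\lfloor\frac{\delta_gK^0_{\rho g}}{\gamma}\right\rfloor+U_{\rho g}-\zeta_{\rho g}\right).$$

Here $\chi_\rho\equiv\langle\sum_g\beta_ga_g,\,s_\rho\rangle/q\pmod 1$. Given $\mathcal W$, a single element of $\mathbb Z_q^\lambda$ thus determines all the fractional parts of $\chi$.

Call $\mathcal W$ *good* if the simulator does not stop and all $|\zeta_{\rho g}|\le1$. This has probability $1-o(1)$. For good $\mathcal W$ we have $|\chi_\rho|\le M^{11}+3M$. So for large $M$, the vector $\chi$ takes at most $q^\lambda M^{12km}$ values, and its conditional entropy is at most

$$\lambda\log q+12km\log M=(12k\eta+o(1))M.\tag{5}$$

The algorithm affects this bound only through $\lambda\log q=O(\sqrt M\log M)$.

**Step 5: Samples cannot resolve the remainder.** Modify the simulator by using $\gamma\chi$ in place of $\psi(\beta)$ when generating samples.

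By (1), changing one entry $C^v_{ij}$ by $d$ gives Kullback–Leibler divergence $d^2/2$ for a sample with label $(i,v)$. Our modification changes at most one entry per label. Since $\zeta$ is independent of $\beta$, the expected divergence for $N$ samples is at most

$$N\gamma^2M\alpha^2/2=o(1).$$

By Pinsker's inequality, the expected score changes by $o(1)$.

**Step 6: Information bound.** In the modified experiment, the guesses are functions of $(\mathcal W,\chi)$ and independent randomness. Fix a good $\mathcal W$. The bits are independent, so

$$\sum_gI(\beta_g;\chi)\le I(\beta;\chi),$$

and the right side is at most (5). Pinsker's and Jensen's inequalities give

$$\frac1M\sum_g\mathbb E_\chi\,d_{\mathrm{TV}}\big(P(\beta_g\mid\mathcal W,\chi),\ P(\beta_g\mid L_g)\big)\le\sqrt{6k\eta}+o(1).$$

The expectation of a loss in $[0,1]$ changes by at most the total variation distance. Under $P(\beta_g\mid L_g)$, every guess has expected loss at least $\inf_\vartheta\mathbb E[\ell\mid L_g]$. Averaging over $g$ and $\mathcal W$ proves the lemma. ∎

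We apply the lemma to two losses. Given $\beta_g$ and invertible $J_g^0,J_g^1$, the rest of $L_g$ is an invertible linear image of the nondegenerate Gaussian vector $(y_g,(D_{u_{gh}r})_h,\xi_g)$. It therefore has a positive density under either value of the bit. Almost surely, both values have positive posterior probability and $|y^0_{g1}|\ne|y^1_{g1}|$.

**Edges.** Set $\vartheta_g=0$ if the learner outputs $r\to p_g^1$, and $\vartheta_g=1$ otherwise. The loss $\mathbb 1[\vartheta\ne b]$ has $\ell^*=\kappa_1>0$. Each loss is a distinct missing or spurious edge. Summing over roots gives at least

$$\big(\kappa_1-\sqrt{6k\eta}-o(1)\big)M^2$$

errors in expectation.

**Variables.** Rescale the output for the hub $u=u_{g1}$ as $\hat z_u=\langle w_g,e\rangle$ with $\|w_g\|=1$. Use

$$\vartheta_g=\sqrt M\,|w_{gr}|,\qquad \ell(\vartheta,L_g,b)=\min\{1,(\vartheta-|y^b_{g1}|)^2\}.$$

This loss has $\ell^*=\kappa_2>0$. Put $\varrho_g=|\mathrm{corr}(\hat z_u,z_u)|$ and $T_g=\|A_{u\cdot}\|/\sqrt M$. The average of this hub's loss over the roots is at most

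$$\min_\pm\big\|w_g\pm A_{u\cdot}/\sqrt M\big\|^2=1+T_g^2-2T_g\varrho_g.$$

The nonzero entries of $A_{u\cdot}$ are a single $1$ and $M$ independent standard Gaussians. Hence $\mathbb E|T_g^2-1|=o(1)$, and the right side has expectation $2-2\mathbb E\varrho_g+o(1)$. Lemma A4.2 gives

$$\frac1M\sum_g\mathbb E\varrho_g\le1-\tfrac12\big(\kappa_2-\sqrt{6k\eta}\big)+o(1).$$

These hubs form a fraction $1/(k+1)$ of the non-sinks.

The constants $\kappa_1$ and $\kappa_2$ depend only on $k$ and $\mu$. Choose $\eta$ with $\sqrt{6k\eta}\le\frac12\min(\kappa_1,\kappa_2)$. Since $n=(k+3+o(1))M$, both claims of part 2 hold for a sufficiently small $\kappa>0$. ∎
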